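# On the Expressiveness of State Space Models under Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models (SSM) are usually placed in TC⁰, next to transformers. We study what they compute when the recurrence is run as it is during generation, with rounding after every step. We exhibit one fixed SSM with a single layer, a single recurrent coordinate and positive gates, and prove that its precision can serve as general-purpose memory. On words of length $N$, its language is NC¹-hard at logarithmic precision and P-complete at precision $\sqrt N$. At polylogarithmic precision it captures, under projections, exactly the non-uniform computations in polynomial time and polylogarithmic space. Hence the TC⁰ bound fails for stepwise evaluation unless TC⁰ = NC¹. In floating-point arithmetic the hardness persists for contractive gates, and even one exponential moving average can evaluate arbitrary Boolean circuits. In contrast, fixed-point SSM with diagonal gates in $[0,1]$ stay in logarithmic space at every polynomial precision.

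## 1 Introduction

An SSM layer updates its state by an affine map, and affine maps compose. This is why SSM can be trained in parallel, and it underlies their TC⁰ upper bound. During generation, however, a layer runs step by step and every step is rounded. The resulting maps are no longer affine.

Alsmann, Noori and Lange (2026) study SSM over an arithmetic with rounding. They prove that diagonal SSM recognise all languages of pure-past temporal logic at fixed precision, and all languages of its counting extension at logarithmic precision. They quote TC⁰ as the limit from above and rank SSM below average hard-attention transformers. Their impossibility result uses the fact that non-negative gates and rounding both preserve order. This leaves open how much such a recurrence can really compute once the precision grows.

We show that it can compute almost everything that fits into its memory. A single number, repeatedly incremented, decremented and multiplied by $2$, $3$, $1/3$ or $1/4$, simulates any computation of space $S$ and length $T$. It needs polynomially many steps and $O(S^2+S^{1+\varepsilon}\log T)$ bits. No activation function and no overflow is involved: rounding to nearest is the only non-linearity. From polylogarithmic precision upwards, this matches the upper bound for SSM with arbitrary gates up to a polynomial change of precision.

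**Related Work.** The TC⁰ bound of Merrill et al. (2024) concerns the unrolled form of a layer, in which iterated sums and products are not rounded step by step. Our results do not contradict it. They show that it does not transfer to the recurrent form, under standard assumptions. Chen et al. (2024) state a TC⁰ bound for polynomial precision. Merrill et al. (2026) contrast linear recurrences, which have shallow circuits, with non-linear ones, which solve P-complete problems at polynomial precision. We find that rounding moves the simplest linear recurrence to the other side of this divide.

At fixed precision, Sarrof et al. (2024) relate non-negative SSM to star-free languages. Nowak et al. (2026) show that the number format matters, as wrap-around integers allow modular counting while floating-point numbers do not. Foerster (2017) used floating-point effects as a non-linearity in feedforward networks.

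Our proofs borrow from three sources. The maps in Lemma 10 are generalised Collatz maps, cf. Conway (1972), whose universal examples use different slopes on different residues and do not preserve order. The circuit encoding in Lemma 11 is modelled on the P-completeness proofs of Karloff and Ruzzo (1989). The recursion behind Theorem 1 combines the uncomputation of Bennett (1989) with subroutines that add their result to a register of unknown content, cf. Ben-Or and Cleve (1992).

## 2 Fundamentals

**State Space Models.** We use the model of Alsmann et al. (2026). A layer computes
$$\mathbf h_t=\mathit{gate}(\mathbf x_t)\,\mathbf h_{t-1}+\mathit{inc}(\mathbf x_t)$$
and applies a position-wise map to $(\mathbf h_t,\mathbf x_t)$. An SSM consists of a letter embedding, finitely many layers and an output map. It accepts a word if the last output is $1$. It is *diagonal* if all gates are diagonal matrices with non-negative entries, and *time-invariant* if they are constant. For upper bounds we assume that all position-wise maps are ReLU networks and that all parameters are rational.

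**Arithmetics.** For a precision $p$ we consider two formats of $O(p)$ bits:

- *fixed-point* numbers $m2^{-p}$ with $m\in\mathbb Z$ and $|m|<2^{2p}$;
- *floating-point* numbers $m2^e$ with $m,e\in\mathbb Z$, $|m|<2^p$ and $|e|\le 2^p$.

Every weight and the result of every operation is rounded to the nearest representable number, written $\mathrm{rd}$, with ties to even. None of our lower bounds depends on the tie rule. A coordinate of a diagonal layer thus evolves by
$$h_t=\mathrm{rd}(\mathrm{rd}(a_th_{t-1})+b_t).$$
For a function $p$, we write $L_p(\mathcal S)$ for the set of words $\sigma$ that $\mathcal S$ accepts at precision $p(|\sigma|)$. We assume that $p(N)$ is polynomially bounded and computable in space $O(\log N)$.

**Programs.** A *program* of space $S$ and length $T$ has inputs $x_1,\dots,x_n$, has $S$ Boolean registers that start at $0$, and consists of $T$ instructions $r_i:=\mathrm{NAND}(y,y')$. The operands are registers, inputs or constants, and the result is the final value of $r_1$. Families of programs of polynomial length define

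- NC¹ for constant space (Barrington, 1989),
- L/poly for logarithmic space,
- SC/poly for polylogarithmic space, cf. Pippenger (1979),
- P/poly for unrestricted space.

Here and below, NC¹ and TC⁰ denote the non-uniform classes.

**Projections.** A *projection* is a map $\{0,1\}^n\to\Gamma^N$ in which each output letter depends on at most one input bit. Unless stated otherwise, reductions are families of projections of polynomial length. TC⁰ and the four classes above are closed under them.

## 3 Results

**Diagonal SSM.** Our main results concern one SSM.

**Definition 1.** The SSM $\mathcal U$ has one layer with one recurrent coordinate. It starts in $h_0=0$ and outputs its state. Its alphabet $\Gamma$ has seven letters:

| letter | $\mathsf 2$ | $\mathsf 3$ | $\mathsf{1/3}$ | $\mathsf{1/4}$ | $+$ | $-$ | $\#$ |
|---|---|---|---|---|---|---|---|
| gate | 2 | 3 | 1/3 | 1/4 | 1 | 1 | 1 |
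| increment | 0 | 0 | 0 | 0 | 1 | −1 | 0 |

Theorem 1 shows that $\mathcal U$ simulates arbitrary programs. Corollary 2 and Theorem 3 give the bounds in Table 1, which hold in both number formats.

| precision | lower bound for $\mathcal U$ | upper bound for every SSM |
|---|---|---|
| $\Theta(\log N)$ | NC¹-hard | L |
| $\Theta(\log^{2+\gamma}N)$, $\gamma>0$ | L/poly-hard | SC |
| polylogarithmic | every language in SC/poly reduces, for some exponent | SC |
| $\lceil\sqrt N\rceil$ | P-complete | P |

*Table 1: The same SSM at different precisions.*

Both ends of this scale are weak. At constant precision every letter acts on a finite chain by an order-preserving map, so the language of $\mathcal U$ is star-free. Without rounding, its state is a sum of iterated products, which can be computed in TC⁰ (Hesse et al., 2002).

**Stable Gates.** Mamba (Gu and Dao, 2024) keeps its gates below $1$. The effect of this restriction depends on the number format. In floating-point arithmetic the hardness remains (Corollary 4). In fixed-point arithmetic the complexity drops to L (Theorem 5).

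**Time-Invariant SSM.** If the inputs are numbers, input-dependent gates are not needed. Theorem 6 shows that a floating-point recurrence with one constant gate evaluates arbitrary circuits.

## 4 Expressive Power of Rounded Diagonal SSM

We program $\mathcal U$ through a small instruction set.

**Definition 2.** A *code* is a sequence of instructions that act on one integer $h$, each replacing it by
$$2h,\quad 3h,\quad \lfloor h/2\rfloor,\quad \lfloor h/3\rfloor,\quad h\pm1\quad\text{or}\quad h\pm x_i .$$

Lemma 8 shows that $\mathcal U$ executes every code whose values fit into its precision.

**Example 1.** Suppose we have codes that add the truth values of $\psi$ and $\chi$ to $h$. Doubling $h$, running both codes and halving adds the truth value of $\psi\wedge\chi$. Adding $1$ before halving gives $\psi\vee\chi$. A formula of depth $d$ can therefore be evaluated with $O(d)$ bits.

The example uses the binary digits of $h$ as a stack. General programs raise two difficulties. They must read old digits repeatedly, while rounding only touches the lowest ones. They must also discard old digits and keep new ones, which does not preserve order.

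**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $c$ with the following property. Let $\Pi$ be a program of space $S\ge2$ and length $T\ge S$, and let*
$$p\ge c\,(S^2+S^{1+\varepsilon}\log T),\qquad N\ge p\,T^c .$$
*In either number format there is a projection $\pi$ into $\Gamma^N$ such that $\mathcal U$, reading $\pi(x)$ at precision $p$, ends in the state $\Pi(x)$.*

*Proof sketch.* The full proof is in Appendix A.4. Rounding back and forth between a binary and a ternary grid displaces exactly one residue class. This allows every order-preserving rearrangement of the low digits (Lemma 9). A Collatz-like iteration of such rearrangements reversibly brings any chosen digit to the lowest position (Lemma 10). Old digits are discarded by computing them again and subtracting them. Meanwhile the results that must survive are kept in the lowest $O(\log T)$ digits. ∎

**Corollary 2.** *The following hold in both number formats.*

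1. *$L_p(\mathcal U)$ is NC¹-hard if $p=\Theta(\log N)$, and L/poly-hard if $p=\Theta(\log^{2+\gamma}N)$ for some $\gamma>0$.*
2. *For a language $K$ the following are equivalent:*
   - *$K$ is in SC/poly;*
   - *$K$ reduces to $L_p(\mathcal U)$ for some polylogarithmic $p$;*
   - *$K$ reduces to $L_p(\mathcal S)$ for some SSM $\mathcal S$ with arbitrary gates and some polylogarithmic $p$.*
3. *The same equivalence holds for P/poly and polynomially bounded $p$.*

*Proof.* For the lower bounds, apply Theorem 1 with $N$ a sufficiently high power of $n$. For L/poly take $\varepsilon\le\gamma$, and for P/poly take $p=\lceil\sqrt N\rceil$.

Conversely, one step of a fixed SSM is a Boolean circuit of size $p^{O(1)}$ acting on $O(p)$ bits. Running it on $\pi(x)$ is thus a program of space $p^{O(1)}$ and length $Np^{O(1)}$. ∎

The same step-by-step simulation gives the uniform upper bounds in Table 1. For the last row we also obtain a uniform reduction.

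**Theorem 3.** *For $p(N)=\lceil\sqrt N\rceil$ and either number format, $L_p(\mathcal U)$ is P-complete under logarithmic-space reductions. So is the problem of deciding whether a code without inputs maps $0$ to $1$.*

*Proof sketch.* The full proof is in Appendix A.3. The Collatz-like iteration treats the binary digits of $h$ as a list of pending circuit gates. It evaluates the first gate and passes the result on to the later ones. We save the last result and run the iteration backwards. ∎

The final state in this reduction is $0$ or $1$. Unless NC = P, no NC algorithm can therefore approximate the output of the recurrent form to within $1/3$, let alone reproduce it bit for bit.

We now turn to gates that are at most $1$.

**Corollary 4.** *There is a two-layer diagonal SSM $\mathcal U'$ whose recurrent coordinates all have gates in $[1/16,3/4]$ and which has the following property. In floating-point arithmetic with $p\ge\log_2N+3$, on the words constructed for Theorems 1 and 3, the output of $\mathcal U'$ is positive exactly if $\mathcal U$ accepts.*

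*Proof.* The first layer computes $v_t=v_{t-1}/4$ with $v_0=1$. It passes on the letter $\sigma_t$ and the number
$$\mathrm{relu}(v_t-\mathbf 1[\sigma_t\ne+])-\mathrm{relu}(v_t-\mathbf 1[\sigma_t\ne-]),$$
which is exactly $4^{-t}$ times the increment of $\mathcal U$. The second layer uses this increment and a quarter of the gate of $\mathcal U$.

On the given words we have $p\le N$, and all non-zero values of $\mathcal U$ have magnitude between $2^{-p-2}$ and $2^{p+2}$ (see the proof of Lemma 8). Scaling them by $4^{-t}$ therefore stays inside the exponent range and commutes with rounding. So the second layer holds $4^{-t}h_t$. ∎

**Theorem 5.** *Let $\mathcal S$ be a diagonal SSM over fixed-point arithmetic whose gate entries always lie in $[0,1]$. Then $L_p(\mathcal S)\in\mathrm L$ for every polynomially bounded $p$.*

*Proof.* Fix a coordinate with gates $a_t$ and increments $b_t$. Let $s\le t$ be the last time at which its state is the largest or smallest representable number, and let $s=0$ if there is none. No overflow occurs after $s$, and the gates do not amplify errors. Hence $h_t$ is within $t2^{-p}$ of
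$$E=h_s\prod_{s<j\le t}a_j+\sum_{s<i\le t}b_i\prod_{i<j\le t}a_j .$$
So $h_t$ is described by $s$, the sign of $h_s$ and the integer $2^ph_t-\lfloor2^pE\rfloor$. This takes $O(\log N)$ bits.

Iterated sums and products are computable in logarithmic space (Hesse et al., 2002). We can therefore recover each bit of $h_t$ from the description and update the description in logarithmic space. It remains to compose a constant number of layers and position-wise maps. ∎

## 5 Expressive Power of Rounded Time-Invariant SSM

The simplest time-invariant layer is an exponential moving average. Equivalently, it is Horner's rule for evaluating a polynomial at a fixed point. In the next theorem its inputs are floating-point numbers, not letters of a finite alphabet.

**Theorem 6.** *Let $\lambda=(1+\sqrt5)/4\approx0.809$. There is a constant $c$ with the following property. For every NAND circuit $C$ with $G$ gates and every $p\ge cG^2$, there are floating-point numbers $b_1,\dots,b_N$ with $N=O(G^2)$, each depending on at most one input bit, such that*
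$$h_0=0,\qquad h_t=\mathrm{rd}\big(\mathrm{rd}(\mathrm{rd}(\lambda)\,h_{t-1})+b_t\big)$$
*ends in a number whose normalised mantissa has last bit $C(x)$.*

*Proof sketch.* The full proof is in Appendix A.5. The increments control the exponent, and so decide whether the mantissa is multiplied by the golden ratio or by half of it. Fibonacci-like sequences are almost geometric, so information stored in them survives rounding. A step with half the golden ratio exposes one bit. The following roundings feed this bit to the circuit gates that need it. ∎

## 6 Comparison to Transformer Architectures

The strongest logic considered by Alsmann et al. (2026) has past operators, modular predicates and counting in both directions. Each of its operators can be evaluated at all positions by a threshold circuit of constant depth. The log-precision transformers of Merrill and Sabharwal (2023) and the average hard-attention transformers of Chiang (2025) also lie in TC⁰. Corollary 2 therefore gives the following.

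**Corollary 7.** *Assume TC⁰ ≠ NC¹ and let $p=\Theta(\log N)$. Then $L_p(\mathcal U)$ is not in TC⁰. It is not definable in temporal logic with counting and modular predicates, and none of these transformers recognises it.*

Under this assumption and with stepwise rounding, log-precision diagonal SSM thus leave the TC⁰ region in Figure 1 of Alsmann et al. (2026). They also do not lie below average hard attention, as stated with Figure 3 of that paper. The same holds for mixed SSM, which include the diagonal ones. The cited transformer bounds do not round attention sums term by term, and we make no claim about transformers that do.

## 7 Outlook

At polylogarithmic and polynomial precision, the gating mechanism makes no difference to the complexity of SSM under projections. One positive scalar gate is as hard as any number of layers with arbitrary gates. These are worst-case results on constructed inputs, and they do not say that training finds such computations. They do show that an efficient parallel algorithm cannot agree with recurrent evaluation in general, unless NC = P. Theorem 5 identifies a design for which it can.

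Two questions remain open. At logarithmic precision our bounds are NC¹ and L, and we do not close this gap. We have also not proved an analogue of Theorem 1 for a single time-invariant gate.

## A Appendix

### A.1 From Codes to Words

**Lemma 8.** *Suppose that a code of length $L$, started at $0$, keeps $|h|\le2^P$ on all inputs, where $P\ge1$. Let $p\ge P+10$. In either format there is a projection of length $O(Lp)$ on which $\mathcal U$ ends in the result of the code.*

*Proof.* We replace each instruction by a block of letters. Note that $\lfloor h/2\rfloor$ is within $1/4$ of $(2h-1)/4$, and that $\lfloor h/3\rfloor$ is within $1/3$ of $(h-1)/3$. The letters $\mathsf 2,\mathsf{1/4}$ together halve the state. The block for $h\pm x_i$ is that for $h\pm1$, with the letter $\pm$ replaced by $\#$ if $x_i=0$.

*Fixed-point.* We store $h2^{-p}$. Doubling and tripling are exact. For $h\pm1$ we double $p$ times, read $\pm$ and halve $p$ times, all exactly.

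For a division we form $2h-1$ or $h-1$ and read $\mathsf{1/4}$ or $\mathsf{1/3}$. The stored gate has error at most $2^{-p}$. In units of $2^{-p}$, the product is therefore within $1/3+2^{P+1-p}<1/2$ of the intended integer and is rounded to it. At the end of the code we double $p$ times.

*Floating-point.* We store $h$ itself. Doubling, tripling and adding $\pm1$ are exact. For $0\le i<p$ we can add $\pm2^i$ with a single rounding: halve $i$ times, read $\pm$ and double $i$ times.

For a division we form $2h-1$ or $h-1$, read $\mathsf{1/4}$ or $\mathsf{1/3}$, and add $2^{P+1}$. The roundings of the gate, the product and the sum contribute an error of at most $2^{P+3-p}<1/6$. The state is now positive and less than $1/2$ away from the intended integer plus $2^{P+1}$. Adding $2^{p-1}$ moves it into $[2^{p-1},2^p)$, where the representable numbers are the integers, and so removes the error. We then subtract $2^{p-1}$ and $2^{P+1}$ exactly. ∎

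### A.2 Moves

**Definition 3.** Let $A,B$ be numbers of the form $2^i3^j$, and take integers $0\le r_1<\dots<r_k<A$ and $0\le s_1<\dots<s_k<B$. The partial map
$$AH+r_i\mapsto BH+s_i\qquad(H\in\mathbb Z,\ 1\le i\le k)$$
is a *move* of *order* $\max(A,B)$.

The inverse of a move is a move. If $f$ is a move of order $D$, then
$$2^mu+z\mapsto2^mf(u)+z\qquad(0\le z<2^m)$$
is a move of order $2^mD$. We call it *$f$ above $m$ bits*.

**Lemma 9.** *Every move of order $D$ is computed on its domain by a code of length $O(D^3)$. Started at $h$, this code produces only values of magnitude $O(D^2(|h|+1))$.*

*Proof.* Since $\lfloor\lfloor h/a\rfloor/b\rfloor=\lfloor h/(ab)\rfloor$, codes can multiply and divide by any number $2^i3^j$. Adding a constant first turns rounding down into rounding up.

Let $Q$ be the least power of two with $Q\ge D$, and let $R$ be the least power of three with $R\ge Q$. Write $Rh=Q\lfloor Rh/Q\rfloor+\rho$. Then $0\le\rho<R$, and $\rho=0$ exactly if $Q\mid h$. This gives the first of the following identities, and the second is symmetric:
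$$\Big\lfloor\frac QR\Big\lfloor\frac{Rh}Q\Big\rfloor\Big\rfloor=h-1+\mathbf 1[Q\mid h],\qquad\Big\lceil\frac QR\Big\lceil\frac{Rh}Q\Big\rceil\Big\rceil=h+1-\mathbf 1[Q\mid h].$$
Adding constants before and after, we obtain every *shift*
$$h\mapsto h\pm\mathbf 1[h\equiv r\bmod Q]$$
with $O(Q)$ instructions.

Put $r_i'=\lceil Qr_i/A\rceil$ and $s_i'=\lceil Qs_i/B\rceil$. Both sequences are strictly increasing and lie in $[0,Q)$. The map $\lceil Qh/A\rceil$ sends $AH+r_i$ to $QH+r_i'$, and the map $\lfloor Bh/Q\rfloor$ sends $QH+s_i'$ to $BH+s_i$.

Between these two maps we treat the residues $r_i'$ as tokens. For $i=1,\dots,k$ we shift token $i$ down to $i-1$. Then for $i=k,\dots,1$ we shift it up to $s_i'$. Tokens never meet, so each shift affects exactly one of them. At most $2Q^2$ shifts are used, and all values have magnitude $O(QR(|H|+1))$. ∎

### A.3 Proof of Theorem 3

For integers $c_0,\dots,c_{j-1}$ we consider the recurrence
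$$y_{t+1}=\lfloor y_t/2\rfloor+c_t\,(y_t\bmod2).\tag{1}$$
In general it does not preserve order. Moves can nevertheless follow it modulo powers of two.

**Lemma 10.** *For all $c_0,\dots,c_{j-1}$ there is a composition $\Phi$ of $j(j+2)$ everywhere defined moves of order at most $6$ such that $\Phi(y_0)\equiv y_j\pmod 2$ for every $y_0\ge0$. All intermediate values lie in $[0,3^{j(j+2)}(y_0+1))$.*

*Proof.* Let $b$ range over $\{0,1\}$ and put $M=j+1$. For $d\in\{0,1,2\}$ the map
$$2H+b\mapsto6H+(2d+1)b=2(3H+db)+b$$
is a move. Let $0\le\kappa<3^M$. Apply these moves for the $M$ ternary digits $d$ of $\kappa$, most significant first, and then apply the move $2H+b\mapsto3H+b$. We call this a *round*. Its effect is
$$2H+b\mapsto3^{M+1}H+(3\kappa+1)b.$$

Let $\mu_t=3^{(M+1)t}$. We maintain that the value $v_t$ after $t$ rounds satisfies
$$v_t\equiv\mu_ty_t\pmod{2^{M-t}}.$$
This holds for $t=0$. Assume it for some $t<j$. As $\mu_t$ is odd, $v_t=2H+b$ with $b=y_t\bmod2$, and
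$$H\equiv\mu_t\lfloor y_t/2\rfloor+b\,\frac{\mu_t-1}2\pmod{2^{M-t-1}}.$$
Choose $0\le\kappa_t<2^M$ with
$$3\kappa_t+1\equiv3^{M+1}\Big(\mu_tc_t-\frac{\mu_t-1}2\Big)\pmod{2^M}.\tag{2}$$
This choice does not depend on $y_0$, and the round for $\kappa_t$ establishes the congruence for $t+1$. For $t=j$ it reads $v_j\equiv y_j\pmod2$. Finally, each move maps $v\ge0$ to some $v'\ge0$ with $v'+1\le3(v+1)$. ∎

**Lemma 11.** *For every NAND circuit $C$ with $G$ gates there are integers $c_0,\dots,c_{2G-2}$ and an integer affine function $y_0(x)$, with values in $[0,4^G)$ on Boolean inputs, such that (1) gives $y_{2G-1}\equiv C(x)\pmod2$.*

*Proof.* Number the gates $0,\dots,G-1$ in topological order, with the output last. Let digit $i$ of $y_0$ in base four be $3$ minus the number of operands of gate $i$ that are true inputs or true constants. Put
$$c_{2i}=0,\qquad c_{2i+1}=-\sum_{\text{wires }i\to i'}4^{i'-i-1}.$$

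We claim that the base-four digits of $y_{2i}$ belong to the gates $i,i+1,\dots$ in this order. Each equals $3$ minus the number of true operands of its gate among the inputs, the constants and the gates before $i$.

This holds for $i=0$. If it holds for $i$, then the lowest digit is $1$ if both operands of gate $i$ are true, and $2$ or $3$ otherwise. So the parity of $y_{2i+1}=\lfloor y_{2i}/2\rfloor$ is the value of gate $i$. The next step drops this bit and subtracts it from the digits of the successors. No borrow occurs, since every gate has two operands. This proves the claim and the lemma. ∎

*Proof of Theorem 3.* Both problems are clearly in P. We reduce from the value problem for NAND circuits with constant inputs (Ladner, 1975).

Take $y_0$ and the $c_t$ from Lemma 11. Let $\Psi$ consist of moves $H\mapsto2H$ and $H\mapsto2H+1$ that turn $0$ into $y_0$, followed by $\Phi$. Then the parity $b$ of $\Psi(0)$ is the value of the circuit.

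Start at $0$ and run $\Psi$ above one bit, which gives $2\Psi(0)$. The move given by $4H\mapsto 4H$ and $4H+2\mapsto4H+3$ yields $2\Psi(0)+b$. Running the inverse of $\Psi$ above one bit leaves $b$.

All these moves have order at most $12$, so Lemma 9 replaces each by one of finitely many fixed codes. The resulting code has length $O(G^2)$ and values of $O(G^2)$ bits. It is determined by the binary digits of $y_0$ and the ternary digits of the numbers $\kappa_t$ in (2). These are obtained by a constant number of additions, multiplications, powerings and divisions, and hence in logarithmic space (Hesse et al., 2002).

Finally, apply the substitution from Lemma 8 with $p=cG^2$ for a large constant $c$. The word has length $O(G^2p)$, which is at most $p^2$. We pad it with $\#$ to length $N=p^2$. ∎

### A.4 Proof of Theorem 1

A *step* is a move or an instruction $h\mapsto h+cx_i$ with $c\in\mathbb Z$. The latter has order $|c|$ and is computed by a code of length $|c|$.

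For a bit string $w$ with binary value $\mathrm{val}(w)$ and for $0\le z<2^m$, put
$$\langle w,z\rangle_m=2^m\,\mathrm{val}(w)+z.$$
We call $w$ the *stack* and $z$ the *accumulator*. Positions in $w$ are counted from its last bit, starting at $0$.

**Definition 4.** A function $f:\{0,1\}^n\times\{0,1\}^\ell\to\{0,1\}$ has *cost* $(\tau,e,q)$ if the following holds for every $m\ge0$ and every integer $c$ with $|c|\le2^m$. There is a sequence of at most $\tau$ steps, each of order at most $2^{m+q}$, that maps
$$\langle w,z\rangle_m\quad\text{to}\quad\langle w,z+c\,f(x,w)\rangle_m$$
for all $x,w,z$ for which both accumulators lie in $[0,2^m)$. All values between the steps lie in $[0,2^{\ell+m+e})$. We call such a sequence an *adder* for $f$.

**Lemma 12.**

1. *An input bit has cost $(1,0,0)$.*
2. *A function of the last two stack bits, in particular a constant, has cost $(1,0,2)$.*
3. *The stack bit at a position $j\le2S$ has cost $(O(S^2),O(S^2),3)$.*

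*Proof.* The first item is a single step.

For the second, let $r<4$ be the value of the last two bits. The map $2^mr+z\mapsto2^mr+z+cf(r)$ is strictly increasing on the admissible pairs $(r,z)$. It therefore defines a move with $A=B=2^{m+2}$.

For the third, take $\Phi$ from Lemma 10 with $c_0=\dots=c_{j-1}=0$. Then the parity of $\Phi(\mathrm{val}(w))$ is the required bit. Run $\Phi$ above $m$ bits. Add $c$ times this parity to the accumulator by the move from the second item. Then run the inverse of $\Phi$ above $m$ bits. ∎

The next lemma pushes intermediate results onto the stack and removes them again.

**Lemma 13.** *Let $\nu,\tau\ge1$. For $1\le i\le\nu+1$, let $g_i$ be a function for stacks of length $\ell+i-1$ that has cost $(\tau,e,q)$. Put $w_0=w$, and obtain $w_i$ by appending the bit $g_i(x,w_{i-1})$ to $w_{i-1}$. Then $f(x,w)=g_{\nu+1}(x,w_\nu)$ has cost $(5\nu\tau,\,e+\nu,\,q+1)$.*

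*Proof.* For $i=1,\dots,\nu$ we first apply the move $2^mH+z\mapsto2^{m+1}H+z$. It turns $\langle w_{i-1},z\rangle_m$ into $\langle w_{i-1},z\rangle_{m+1}$. We then run the adder for $g_i$ with accumulator length $m+1$ and coefficient $2^m$. The result is
$$\langle w_{i-1},\,z+2^mg_i(x,w_{i-1})\rangle_{m+1}=\langle w_i,z\rangle_m.$$

Next, the adder for $g_{\nu+1}$ with parameters $m$ and $c$ replaces $z$ by $z'=z+cf(x,w)$.

For $i=\nu,\dots,1$ we read $\langle w_i,z'\rangle_m$ as $\langle w_{i-1},z'+2^mg_i(x,w_{i-1})\rangle_{m+1}$. The adder for $g_i$ with coefficient $-2^m$ gives $\langle w_{i-1},z'\rangle_{m+1}$. The inverse of the first move then gives $\langle w_{i-1},z'\rangle_m$.

This takes at most $2\nu(\tau+1)+\tau\le5\nu\tau$ steps. In every call the accumulator has at most $m+1$ bits, and stack and accumulator together have at most $\ell+m+\nu$ bits. ∎

*Proof of Theorem 1.* Let $k=\lceil S^\varepsilon\rceil$, so that $2\le k\le S$. A *level-$d$ function* is specified by a segment of at most $k^d$ consecutive instructions of $\Pi$, a register, an offset $0\le o<S$ and a stack length of at least $o+S$. It reads the stack bits at positions $o+S-1,\dots,o$ as the register contents, runs the segment and returns the chosen register.

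We claim that there is a constant $\alpha$ such that every level-$d$ function has cost
$$\big(\alpha S^2(10kS)^d,\ \ \alpha S^2+2kSd,\ \ d+4\big).$$

For $d=0$, the function is either a stack bit or the NAND of two operands. In the second case we push both operands, reading only positions up to $2S$, and take the NAND of the last two bits. Lemmas 12 and 13 give the claim.

For $d>0$, split the segment into $k$ parts of at most $k^{d-1}$ instructions each. First push a copy of the $S$ register contents. Each of these pushes reads position $o+S-1$. Then, for each part in turn, push the $S$ register contents after that part. These bits are level-$(d-1)$ functions with offsets $0,\dots,S-1$. The result is now one of the last $S$ stack bits. Lemma 13 with $\nu=(k+1)S\le2kS$ proves the claim.

Now let $d=\lceil\log_kT\rceil$. Starting from the empty stack, push $S$ zeros and apply the level-$d$ function for the whole program and register $r_1$. Lemma 13 gives an adder for $\Pi(x)$. With $m=1$ and coefficient $1$, it maps $0$ to $\Pi(x)$. It has $O(S^3(10kS)^d)$ steps, each of order at most $2^{d+6}$.

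By Lemma 9 we obtain a code of length $O(S^3(80kS)^d)$. This is $T^{O(1/\varepsilon)}$, because $80kS\le k^{8+1/\varepsilon}$ and $k^d\le kT\le T^2$. Its values have
$$O(S^2+kSd)=O(S^2+S^{1+\varepsilon}\log T)$$
bits. Lemma 8 and padding with $\#$ complete the proof. ∎

### A.5 Proof of Theorem 6

Let $\varphi=2\lambda$ be the golden ratio. From the first step on, we keep the state in the form $(K+h)2^{-e}$. The integers $K\in[0.55\cdot2^p,\,0.98\cdot2^p]$ and $e$ do not depend on $x$, and $h=h(x)$ is an integer with $|h|\le2^{p-10}$. An increment can replace $K$ by any other integer in this range and add an integer multiple of one input bit to $h$. Such an addition is exact.

**Single steps.** Let $a\in\{\varphi,\varphi/2\}$, and let $\tilde h(x)$ be integer-valued. Suppose that all values of $ah(x)-\tilde h(x)$ lie in a subinterval of $[-1,1]$ of length at most $0.9$. We claim that, for a suitable $K$, one multiplication turns $h$ into $\tilde h$.

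Let $\hat a=\mathrm{rd}(a)$, which is $2\,\mathrm{rd}(\lambda)$ or $\mathrm{rd}(\lambda)$. Choose $K/2^p$ in $[0.55,0.6]$ if $a=\varphi$, and in $[0.7,0.8]$ if $a=\varphi/2$. In both cases $\hat a(K+h)$ lies in $[2^{p-1},2^p-1]$. The new mantissa is therefore the integer nearest to $\hat a(K+h)$, and $e$ grows by $1$ or $0$, respectively.

Let $\theta$ be the midpoint of the given interval. A bounded number of consecutive multiples of the irrational number $a$ come within $0.03$ of every point modulo $1$. For large $p$ we can thus choose $K$ such that $\hat aK+\theta$ is within $0.04$ of an integer $K'$. Then
$$|\hat a(K+h)-(K'+\tilde h)|\le0.04+0.45+2^{-10}<1/2,$$
which proves the claim.

**Encoding.** Let $\mathcal O=\mathbb Z[\varphi]$. For $\xi=\alpha+\beta\varphi$ with rational $\alpha,\beta$, put $[\xi]=\beta$, and let $\xi'=\alpha-\beta/\varphi$ be the conjugate of $\xi$. Then
$$\varphi[\xi]=[\varphi\xi]-\xi'.\tag{3}$$

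Take $y_0(x)$ and the $c_t$ from Lemma 11, and let $M=2G$. After $t$ rounds we will have $h=[\xi]$ for some $\xi=\xi(x)\in\mathcal O$ with
$$|\xi'|\le0.01\qquad\text{and}\qquad\xi\equiv uy_t\pmod{2^{M-t}\mathcal O}.\tag{4}$$
Here $u$ is a power of $\varphi^3=1+2\varphi$ that does not depend on $x$. In particular $u\equiv1\pmod{2\mathcal O}$.

**Loading the input.** Write $y_0=d_0+\sum_{i\le n}d_ix_i$, where we may assume $n\le2G$. Choose $r=O(G)$ with $4^G\varphi^{-r}\le0.01$ and $3\mid r+n$. Put
$$\xi_i=\varphi^{r+i}(d_0+d_1x_1+\dots+d_ix_i).$$
The bracket is a value of $y_0$, so $|\xi_i'|\le0.01$.

The first increment sets $h=[\xi_0]$. By (3), one multiplication turns $[\xi_{i-1}]$ into $[\varphi\xi_{i-1}]$, and the following increment adds $[\varphi^{r+i}d_i]x_i$. This gives $[\xi_i]$. The element $\xi_n$ satisfies (4) for $t=0$.

**One round.** Assume (4) for some $t\le2G-2$, and let $b=y_t\bmod2$. Then $\xi\equiv b\pmod{2\mathcal O}$. Choose $s,k=O(G)$ with
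$$2^{M+1}\varphi^{-s}\le0.005,\qquad\varphi^k\ge10\cdot2^{M+2}\varphi^s,\qquad3\mid k+1.$$
Reduce both coordinates of $\varphi^{k+1-s}u(c_t-\tfrac12)$ modulo $2^M$ into $[0,2^M)$, and multiply the result by $\varphi^s$. This gives $\gamma\in\frac12\mathcal O$ with
$$\gamma\equiv\varphi^{k+1}u(c_t-\tfrac12)\pmod{2^M\mathcal O},\qquad|\gamma'|\le0.005,\qquad|[\gamma]|\le\varphi^k/10.$$

Let $Z_i=\frac12[\varphi^{i+1}]+\mathbb Z$. Put $g_k=[\gamma]$, which lies in $Z_k$. For $i=k,\dots,1$, let $g_{i-1}$ be an element of $Z_{i-1}$ nearest to $g_i/\varphi$. Then
$$|\varphi g_{i-1}-g_i|\le\varphi/2<0.81\qquad\text{and}\qquad|g_0|\le0.1+\frac{1}{2(1-1/\varphi)}<1.5.$$
Since $Z_0=\frac12+\mathbb Z$, it follows that $g_0=\pm\frac12$. None of the $g_i$ depends on $x$.

Put $\zeta_i=\varphi^{i+1}\xi/2$ and $h^{(i)}=[\zeta_i]+bg_i$. As $\zeta_i\in b\varphi^{i+1}/2+\mathcal O$, each $h^{(i)}$ is an integer. By (3),
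$$\tfrac\varphi2h-h^{(0)}=-\tfrac12\xi'-bg_0,\qquad\varphi h^{(i-1)}-h^{(i)}=-\zeta_{i-1}'+b(\varphi g_{i-1}-g_i).$$
As $x$ varies, each right-hand side stays in a subinterval of $[-1,1]$ of length at most $0.82$. So $k+1$ single steps lead from $h$ to $h^{(k)}=[\tilde\xi]$, where $\tilde\xi=\zeta_k+b\gamma$.

We have $|\tilde\xi'|\le0.01$. Modulo $2^{M-t-1}\mathcal O$,
$$\tilde\xi\equiv\varphi^{k+1}u\big(\lfloor y_t/2\rfloor+\tfrac b2+b(c_t-\tfrac12)\big)=\varphi^{k+1}u\,y_{t+1}.$$
In particular $\tilde\xi\in\mathcal O$, and (4) holds for $t+1$.

**Output.** After $2G-1$ rounds we have $\xi\equiv C(x)\pmod{2\mathcal O}$. One more step gives $h=[\varphi\xi]\equiv C(x)\pmod2$, and the last increment makes $K$ even. The mantissa $K+h$ then has last bit $C(x)$.

There are $O(G^2)$ steps in total. During loading $|h|\le2^{O(G)}$, and each later step satisfies $|\tilde h|\le\varphi|h|+1$. Hence $|h|\le2^{p-10}$ holds throughout, provided that $c$ is large enough. ∎
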